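\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}

\title{Online Task Assignment with Arbitrary Rejection Penalties:\\ Beating One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textit{Online Task Assignment with Controllable Processing Time}, a problem introduced by Wu, Bao and Ge. Tasks arrive independently from known time-varying distributions, and each may be assigned to a reusable machine at one of several processing levels. A machine that rejects an assignment pays a level-dependent penalty from a finite budget. For budgets up to $\Delta$, the previously stated competitive ratio is $\Delta/(3\Delta-1)$, which tends to $1/3$. We give an algorithm, running in time polynomial in the input size and $\Delta$, that is $0.339$-competitive for all budgets and penalties. Its ratio exceeds $\Delta/(3\Delta-1)$ for every $\Delta\ge2$, and is at least $1/(2+\sqrt\kappa+\kappa)$ if every penalty is at most a $\kappa$ fraction of every budget. These guarantees hold against a linear program that tracks the remaining budget of each machine. We prove that no online algorithm can guarantee $0.3553$ against this program. We also show that the earlier algorithm has no constant ratio when a penalty is allowed to exceed a budget.
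\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the online assignment of tasks to machines that may refuse them. In the model of Wu, Bao and Ge~\cite{WBG}, a platform chooses both a machine and a processing level for each arriving task. Their applications include edge computing, where the level is the size of the model to be run, and ride-sharing, where it is the choice of route. The problem has four features:\\
\textbf{A. Known adversarial distributions (KAD):} arrivals are independent, with known distributions that may change over time.\\
\textbf{B. Reusable machines:} a machine that accepts a task is busy for a random time and then returns.\\
\textbf{C. Controllable processing time:} both the reward and the delay depend on the chosen level.\\
\textbf{D. Level-dependent penalties:} a rejection at level $l$ takes $\theta_l$ from the budget of the machine. Machine $u$ starts with budget $\Delta_u$ and leaves when nothing remains.

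For finite budgets, the main theorem of~\cite{WBG} states the ratio $\Delta/(3\Delta-1)$, where $\Delta=\max_u\Delta_u$. Sumita et al.~\cite{Sumita} had proved the same ratio for unit penalties. It decreases to $1/3$ as the budgets grow, although unlimited budgets allow $1/2$.

Our main contribution is a ratio that stays bounded away from $1/3$ for \emph{arbitrary} penalties. Let $\kappa_u$ be the largest value of $\theta_l/\Delta_u$ that is smaller than $1$, or $0$ if there is none. We prove that our algorithm has competitive ratio at least
\begin{equation}\label{eq:main}
\frac1{2+\max_u\lambda_u},\qquad
\lambda_u=\min\Big\{0.9498,\ \Big(1-\frac1{\Delta_u}\Big)\kappa_u^{1/3},\ \sqrt{\kappa_u}+\kappa_u\Big\}.
\end{equation}
The earlier ratio is obtained by putting $\lambda_u=1-1/\Delta_u$. The first term in the minimum gives the uniform ratio $0.339$. The second gives a strict improvement for every $\Delta\ge2$. The third shows that the ratio tends to $1/2$ as penalties become small relative to budgets.

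The bound~\eqref{eq:main} holds against a linear program (LP) that describes each machine exactly and relaxes only the supply of tasks. There is little room left against this benchmark: no online algorithm can guarantee $0.3553$ (Theorem~\ref{thm:hard}). Unequal penalties are the cause, because for unit penalties~\eqref{eq:main} always exceeds $0.4$. They also force us to replace the LP of~\cite{WBG}. When some penalty exceeds a budget, the algorithm based on that LP can have an arbitrarily small ratio (Proposition~\ref{prop:old}).

The difficult instances mix tiny penalties with penalties that use almost the whole budget. After one tiny penalty, a machine can no longer survive a large one. Our analysis therefore splits according to the second moment of the penalties paid in the LP solution. If it is small, a reference system spreads the penalties over fewer than two copies of the machine. If it is large, the LP solution usually spends most of its budget on a single rejection. A machine with an untouched budget survives that rejection, and we show that the survivor can still earn a definite reward. This gives the saving needed to pass $1/3$.

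\section{Related Work}\label{sec:related}

The first line of related work is \textit{Online Bipartite Matching} under known distributions. Alaei, Hajiaghayi and Liaghat~\cite{AHL12} route arrivals according to an LP and run a dynamic program at each offline vertex. Dickerson et al.~\cite{Dickerson} treat reusable machines, and Nanda et al.~\cite{Nanda} treat limited rejections. The closest works are~\cite{Sumita}, which combines these two features, and~\cite{WBG}, which adds levels and unequal penalties. We keep their online rule and change the LP and the analysis. Our LP is of the kind used for weakly coupled dynamic programs~\cite{AM}. Recent work on reusable resources without distributional information, such as~\cite{BTW}, concerns a different model with no rejection budgets. For controllable processing time in scheduling, see~\cite{SS}.

The second line is \textit{Online Stochastic Knapsack}. Our reference system is a rescaled version of the conservative magician of Alaei~\cite{Alaei} and of Alaei, Hajiaghayi and Liaghat~\cite{AHL13}. The square-root term in~\eqref{eq:main} comes from their sand-barrier argument. Splitting a reward into a price and a surplus is standard for prophet inequalities; see~\cite{DFKL}. The conflict between tiny items and nearly full-size items appears in the work of Jiang, Ma and Zhang~\cite{JMZ} and of Yoshinaga and Kawase~\cite{YK}, and the latter also keep empty knapsacks in reserve. They obtain a tight ratio of $1/2$ when the overflowing item is accepted and the total expected size is at most the capacity. In our problem the benchmark may overflow too, and machines are also blocked while they work.

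\section{Model}\label{sec:model}

We use the model of~\cite{WBG}. There are machines $U$, task types $V$, edges $E\subseteq U\times V$, levels $\mathcal L$, and times $[T]=\{1,\dots,T\}$. Let $E_u$ and $E_v$ be the edges at $u$ and at $v$. At most one task arrives at time $t$, and it has type $v$ with probability $p_{v,t}$. We must at once discard it or assign it, with a level $l$, to a free neighboring machine $u$.

The machine accepts with probability $q_e$, where $e=(u,v)$. It then earns $r_{u,v,l}\ge0$ and is next free at time $t+d_l$, where $d_l$ is a positive integer with known distribution. Otherwise it rejects, and its budget decreases by $\theta_l$. It is removed when its budget is at most $0$. The penalties $\theta_l$ and initial budgets $\Delta_u$ are finite positive integers. Arrivals at different times, responses and delays are all independent. In~\cite{WBG}, rewards and expected delays increase with the level. Our guarantees do not need this assumption, and our hard instances satisfy it.

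\subsection{Solution Overview}

We solve an LP before the first arrival. Its solution determines which machine and level are proposed for each task. A dynamic program for that machine then decides whether to make the assignment.

\subsection{Offline Optimal Value and Competitive Ratio}

An offline algorithm knows the arrival sequence $I$ in advance, but not the responses or the delays. Let $\mathrm{OPT}(I)$ be the largest expected reward of such an algorithm. An online algorithm is $\alpha$-competitive if its expected reward is at least $\alpha\,\E[\mathrm{OPT}(I)]$ on every instance.

\subsection{Linear Programming}

For $\delta\in[\Delta_u]$, the variable $s^\delta_{u,t}$ represents the probability that $u$ is free with budget $\delta$ at time $t$. The variable $x^\delta_{e,l,t}\ge0$ represents the probability that, in addition, edge $e\in E_u$ is assigned with level $l$. Variables with $\delta>\Delta_u$ are zero. The program \texttt{State} is
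\begin{align}
\max\ &\sum_{e=(u,v),\,l,\,t,\,\delta}q_e\,r_{u,v,l}\,x^\delta_{e,l,t}\nonumber\\
\text{s.t. }&s^\delta_{u,1}=\mathbf 1\{\delta=\Delta_u\},\qquad
\sum_{e\in E_u,\,l}x^\delta_{e,l,t}\le s^\delta_{u,t},\label{eq:lp1}\\
&s^\delta_{u,t+1}=s^\delta_{u,t}+\sum_{e\in E_u,\,l}\Big[-x^\delta_{e,l,t}+(1-q_e)x^{\delta+\theta_l}_{e,l,t}
+q_e\sum_{t'\le t}x^\delta_{e,l,t'}\Pr\{d_l=t+1-t'\}\Big],\label{eq:lp2}\\
&\sum_{e\in E_v,\,l,\,\delta}x^\delta_{e,l,t}\le p_{v,t},\label{eq:lp3}
\end{align}
with one constraint for each value of the free indices. We denote its optimal value by $\LP$.

\begin{lemma}[LP Upper Bound]\label{lem:lp}
$\LP\ge\E[\mathrm{OPT}(I)]$.
\end{lemma}

All proofs are in the Appendix. Fix an optimal solution and put
\[
z_{e,l,t}=\sum_\delta x^\delta_{e,l,t},\qquad \LP_u=\sum_{e=(u,v)\in E_u,\,l,\,t}q_e\,r_{u,v,l}\,z_{e,l,t}.
\]
Then $\LP=\sum_u\LP_u$, and $\sum_{e,l}z_{e,l,t}\le1$ for every $t$.

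\subsection{The Budget-Indexed OMLA Algorithm}

Our algorithm, B-OMLA, applies the online rule of the OMLA algorithm of~\cite{WBG} to $z$. Set $R^\delta_{u,t}=0$ if $\delta\le0$ or $t>T$. For $\delta\ge1$ and $t\le T$, define the \emph{activation values} and \emph{baseline values} by
\begin{align}
Q^\delta_{e,l,t}&=q_e\big(r_{u,v,l}+\E R^\delta_{u,t+d_l}\big)+(1-q_e)R^{\delta-\theta_l}_{u,t+1},\label{eq:Q}\\
R^\delta_{u,t}&=\sum_{e\in E_u,\,l}z_{e,l,t}\max\{Q^\delta_{e,l,t},R^\delta_{u,t+1}\}
+\Big(1-\sum_{e\in E_u,\,l}z_{e,l,t}\Big)R^\delta_{u,t+1}.\label{eq:R}
\end{align}

\begin{algorithm}[h]
\caption{Budget-Indexed OMLA (B-OMLA)}
\begin{algorithmic}[1]
\State Solve \texttt{State}, and compute $z$, $Q$ and $R$
\For{each time $t$ at which a task $v$ arrives}
\State Draw $e=(u,v)$ and $l$ with probability $z_{e,l,t}/p_{v,t}$, and nothing with the remaining probability
\If{a pair was drawn, $u$ is free with budget $\delta\ge1$, and $Q^\delta_{e,l,t}\ge R^\delta_{u,t+1}$}
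\State Assign $v$ to $u$ with level $l$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The preprocessing takes time polynomial in the input size and $\Delta$. Each machine receives proposals independently over time, with probabilities $z_{e,l,t}$. Hence the expected reward of B-OMLA is $\sum_uR^{\Delta_u}_{u,1}$.

\section{Competitive Ratio Analysis}\label{sec:analysis}

We compare $\LP_u$ with $R^{\Delta_u}_{u,1}$ for one machine at a time. We first build a reference system (Lemma~\ref{lem:ref}) and use it to price the assignments of the LP solution (Lemma~\ref{lem:price}). This settles the small penalty case (Theorem~\ref{thm:small}). For arbitrary penalties, we bound the value of a machine that survives a large rejection (Lemma~\ref{lem:survivor}), and then the value of waiting for such a rejection (Lemma~\ref{lem:wait}). Together they show that the LP solution cannot collect the full prices (Lemma~\ref{lem:saving}), which gives the main result (Theorem~\ref{thm:main}).

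\subsection{Reference System}\label{sec:ref}

Fix $u$ and write $R^\delta_t=R^\delta_{u,t}$. By backward induction, $R^\delta_t$ is nonincreasing in $t$ and nondecreasing in $\delta$. An \emph{attempt} $a=(t,v,l)$ is an assignment of $v$ to $u$ at time $t$ with level $l$. We write $t_a,q_a,\theta_a,d_a$ for its parameters, $z_a=z_{(u,v),l,t}$, and $w_a=q_ar_{u,v,l}$. Its \emph{surplus} at budget $\delta\ge1$ is $A_a^\delta=(Q^\delta_{(u,v),l,t}-R^\delta_{t+1})^+$. Equations~\eqref{eq:Q} and~\eqref{eq:R} give
\begin{align}
w_a&\le A_a^\delta+q_a\big(R^\delta_{t+1}-\E R^\delta_{t+d_a}\big)+(1-q_a)\big(R^\delta_{t+1}-R^{\delta-\theta_a}_{t+1}\big),\label{eq:split}\\
\sum_{a:\,t_a=t}z_aA_a^\delta&=R^\delta_t-R^\delta_{t+1}.\label{eq:surplus}
\end{align}

\textbf{Plans.} A \emph{plan from time $t_0$} is a random sequence of attempts at increasing times, none before $t_0$. Each attempt is marked \emph{light}, \emph{heavy} or \emph{final} when it is made. We require the following.
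\begin{enumerate}
\item Given the past, the attempt and its mark, the response and the delay have the law prescribed by the model.
\item After an acceptance at time $t$ with delay $d$, no attempt is made before $t+d$. No attempt follows a rejected final attempt.
\item Each attempt $a$ is made with probability at most $z_a$.
\end{enumerate}
The \emph{value} of a plan is $\E\sum_aw_a$. Here and below, $\E\sum_a$ sums over the attempts that the plan makes.

The \emph{LP plan} simulates machine $u$ alone. When free with budget $\delta$ at time $t$, it attempts $(e,l)$ with probability $x^\delta_{e,l,t}/s^\delta_{u,t}$. By~\eqref{eq:lp1}, \eqref{eq:lp2} and induction on $t$, it is in this state with probability $s^\delta_{u,t}$. Thus it makes attempt $a$ with probability $z_a$, and its value is $\LP_u$. We mark an attempt final if $\theta_a$ is at least the current budget, and choose the other marks later. On every sample path, the penalties of the non-final rejections sum to at most $\Delta_u-1$.

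\textbf{Construction.} Take a plan from time $t_0$, a budget $B\in[\Delta_u]$, and a real number $K\ge1$. Let $X_t=\theta_a/B$ if a light attempt $a$ is rejected at time $t$, and $X_t=0$ otherwise. Put
\[
f=\sum_t\E X_t,\qquad S=\sum_t\E X_t^2.
\]
The reference system is a deterministic sequence of measures $\mu_t$ of total mass $K$. Mass at position $\xi$ represents copies of the machine that have spent a fraction $\xi$ of the budget $B$. At time $t_0$ all mass is at $0$. The \emph{active part} $\sigma_t$ is the leftmost unit of mass of $\mu_t$, where an atom is split if necessary. We obtain $\mu_{t+1}$ by replacing $\sigma_t$ with its convolution with the law of $X_t$. The remaining mass stays in place. Mass only moves to the right, so $\sigma_t$ is stochastically nondecreasing in $t$.

We call $K$ \emph{sufficient} if every $\sigma_t$ is supported on $[0,1)$.

\begin{lemma}[Reference System Stays Within Budget]\label{lem:ref}
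Suppose $f<1$. Then $K\ge1$ is sufficient if either
\begin{enumerate}
\item[(a)] $(K-1)(K-f)^2\ge S$, or
\item[(b)] $X_t\le\kappa$ for all $t$, and $(K-1)^2\ge\kappa K$.
\end{enumerate}
\end{lemma}

\textbf{Prices.} Let $(P_t)_{t\ge t_0}$ be nonincreasing, with $P_t=0$ for $t>T$. The \emph{charge} of an attempt at time $t$ is
\[
\begin{cases}
P_{t+1}-P_{t+d}&\text{if it is accepted with delay }d,\\
P_{t+1}&\text{if it is heavy or final, and rejected},\\
0&\text{if it is light and rejected}.
\end{cases}
\]
Its \emph{price} $\pi_a$ is its expected charge, given the attempt and its mark. The charges telescope along every sample path:
\begin{itemize}
\item[(T)] The acceptances that precede an attempt at time $t$ have total charge at most $P_{t_0}-P_t$. All acceptances, together with the final rejection if there is one, have total charge at most $P_{t_0}$.
\end{itemize}

\begin{lemma}[Price Inequality]\label{lem:price}
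If $K$ is sufficient, there is such a sequence with $P_{t_0}=R^B_{t_0}$, $P_t\le R^B_t$ for all $t$, and
\[
\E\sum_a(w_a-\pi_a)^+\le KR^B_{t_0}.
\]
If, in addition, the plan has no heavy attempts and is nonempty with probability at most $\beta$, then its value is at most $(K+\beta)R^B_{t_0}$.
\end{lemma}

\subsection{Small Penalty Case}\label{sec:small}

Marking every non-final attempt of the LP plan as light gives our first bound. It holds for all instances, and is strongest when $\kappa_u$ is small.

\begin{theorem}[Small Penalties]\label{thm:small}
For every machine $u$,
\[
\LP_u\le\Big(2+\min\Big\{\big(1-\tfrac1{\Delta_u}\big)\kappa_u^{1/3},\ \sqrt{\kappa_u}+\kappa_u\Big\}\Big)R^{\Delta_u}_{u,1}.
\]
\end{theorem}

\subsection{Arbitrary Penalty Case}\label{sec:large}

The factor in Theorem~\ref{thm:small} tends to $3$ as $\kappa_u\to1$, so large penalties need a separate argument. If $R_1^{\Delta_u}=0$, then $\LP_u=0$ by Theorem~\ref{thm:small}. We may therefore scale the rewards so that $R_1^{\Delta_u}=1$.

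Mark a non-final attempt of the LP plan heavy if $\theta_a>\frac45\Delta_u$, and light otherwise. A heavy rejection leaves a positive budget smaller than $\Delta_u/5$, so no heavy attempt follows it. Let $m$ be the probability that a heavy rejection occurs. Take any sufficient $K$ for $t_0=1$ and $B=\Delta_u$, and take the prices of Lemma~\ref{lem:price}. Define the \emph{saving} $\Gamma$ and the \emph{deficit} $D$ by
\[
\Gamma=1+m-\E\sum_a\min\{w_a,\pi_a\},\qquad D=\E\sum_a(\pi_a-w_a)^+.
\]
Lemma~\ref{lem:price} gives
\begin{equation}\label{eq:budget}
\LP_u\le K+1+m-\Gamma.
\end{equation}

To bound $\Gamma$, we order the heavy rejections. The \emph{class} of a heavy attempt is the pair $(t_a,\theta_a)$. Sort the classes lexicographically and cut $(0,m]$ into consecutive intervals, one per class. The length of each interval is the probability of a heavy rejection in that class. For $y$ in the interval of class $(t,\theta)$, put
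\[
G(y)=R^{\Delta_u-\theta}_{t+1},\qquad \eta(y)=1-P_{t+1}\ge0.
\]
Thus $G(y)$ is the future reward of a machine that suffers this rejection with an untouched budget. The charge for the rejection is $1-\eta(y)$. By (T), $\E\sum_a\pi_a\le1+m-\int_0^m\eta$, and hence
\begin{equation}\label{eq:gamma}
\Gamma\ge D+\int_0^m\eta\ \ge0.
\end{equation}

A survivor can earn from heavy attempts at later times. It can also take over the work of sample paths that were left with no more budget at the same time. The next lemma counts both sources.

\begin{lemma}[Value of a Survivor]\label{lem:survivor}
For $y\in(0,m]$, we have $G(y)\ge\dfrac{m-y-\Gamma}{3-2y}$.
\end{lemma}

The prices treat a heavy rejection as the loss of the machine. A machine that keeps its budget for the heavy attempts gains $G$ relative to these prices. Since its total value is only $1$, this gain must be offset by deficits or by falling prices.

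\begin{lemma}[Value of Waiting]\label{lem:wait}
For $y\in(0,m]$, we have $\displaystyle\int_0^yG\le D+\int_0^y\eta+(2-y)\eta(y)$.
\end{lemma}

\begin{lemma}[Saving Lower Bound]\label{lem:saving}
If $m\ge1/2$, then $\Gamma\ge0.071-0.23(1-m)$.
\end{lemma}

It remains to choose $K$. If the second moment of all non-final penalties is small, Lemma~\ref{lem:ref}(a) suffices without any heavy marks. Otherwise $m$ is large and the light penalties need little extra mass, so~\eqref{eq:budget} applies.

\begin{theorem}[Competitive Ratio for Arbitrary Penalties]\label{thm:main}
For every machine $u$, we have $\LP_u\le2.9498\,R^{\Delta_u}_{u,1}$. With $\lambda_u$ as in~\eqref{eq:main}, the expected reward of B-OMLA is at least
\[
\frac{\LP}{2+\max_u\lambda_u}.
\]
In particular, B-OMLA is $0.339$-competitive, and its ratio exceeds $\Delta/(3\Delta-1)$ whenever $\Delta=\max_u\Delta_u\ge2$.
\end{theorem}

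\section{Evaluation of the Bounds}\label{sec:eval}

The table evaluates the two worst-case formulas when every machine has budget $\Delta$ and the largest penalty is $\theta$. The entries are rounded down. We report no experiments.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$(\Delta,\theta)$&$(10,5)$&$(20,10)$&$(100,10)$&$(1000,10)$&$(1000,999)$\\
\midrule
$\Delta/(3\Delta-1)$&0.3448&0.3389&0.3344&0.3334&0.3334\\
Theorem~\ref{thm:main}&0.3684&0.3631&0.4138&0.4739&0.3390\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Online task assignment with finite budgets and arbitrary level-dependent penalties admits a competitive ratio of $0.339$. The ratio approaches $1/2$ when penalties are small relative to budgets. The best uniform ratio against \texttt{State} lies between $0.339$ and $0.3553$, and we have not determined it. The upper bound concerns only this LP. Passing it against the offline optimum would require a tighter relaxation.

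\appendix

\section{Hardness Analysis}

\begin{theorem}[Limit of the LP Benchmark]\label{thm:hard}
There is an instance with one machine on which every online algorithm earns less than $0.3553\cdot\LP$ in expectation.
\end{theorem}

\begin{proof}
Let $N$ be a large integer, $k=N^2$ and $h=1/(k+1)$. Put $b_i=(N^2+1)^i$ for $0\le i\le k$, and $\Delta=(2k+2)Nb_k$. Define
\[
c_{k+1}=1,\quad g_{k+1}=0,\qquad c_i=c_{i+1}+hg_{i+1},\quad g_i=(1-h)g_{i+1}+hc_i.
\]
By induction, $0\le g_i\le c_i\le(1+h)^k<3$. Adding the two recurrences gives $h\sum_{i\le k}c_i=c_1+g_1-1$.

1) \emph{The instance.} Each task has its own time slot and arrives with probability $h$. The tasks come in the following order.
\begin{itemize}
\item First come $k$ \emph{opening} tasks. The $i$th is always accepted, pays $c_1-c_i$, and occupies the machine until phase $i$ begins.
\item Phases $1,\dots,k$ follow. Phase $i$ begins with one \emph{large} task, with expected reward $c_i$ and penalty $\Delta-b_i$. Next come $N^2$ \emph{retry} tasks, each with acceptance probability $1/N$, reward $c_i$ and penalty $b_{i-1}$. The phase ends with $N$ \emph{small} tasks, each with expected reward $g_{i+1}/N$ and penalty $b_k$.
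\item Last come $(k+1)N$ more small tasks, each with expected reward $1/N$ and penalty $b_k$.
\end{itemize}
Here the expected reward is the acceptance probability times the reward. Large and small tasks have acceptance probability $N^{-4}$. All tasks other than the opening tasks have delay greater than $T$. The small tasks from phase $i$ onward have total expected reward $c_i$, when weighted by their arrival probabilities.

To express this with levels, list the opening delays in increasing order, each with penalty $1$. Then list the other penalties in increasing order, with delays $T+1,T+2,\dots$. Give each task negligible increasing rewards below its intended level, and negligibly larger rewards above it. The optimal online value is monotone in time and budget. So, up to a negligible amount, a lower level is no better than discarding the task, and a higher level is no better than the intended one. We ignore these levels below.

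2) \emph{The LP value.} Mix $k+1$ single-machine policies with weight $h$ each. Policy $0$ attempts all small tasks while it is free; its budget suffices for this. Policy $i\ge1$ attempts opening task $i$, then the large task of phase $i$, and then the retries of phase $i$ until one is accepted. Its remaining budget $b_i$ suffices for all these retries. Each task is attempted with probability at most $h$, so the state and attempt probabilities of the mixture are feasible for \texttt{State}. There are $O(N^3)$ small tasks, so policy $0$ accepts none of them with probability $1-o(1)$. Therefore
\[
\LP\ge c_1+h\sum_{i\le k}\big[(c_1-c_i)+c_i+c_i\big]-o(1)=3c_1+g_1-1-o(1).
\]

3) \emph{The online value.} We bound the future reward of a free machine in three situations.

(i) Just after the large slot of phase $i$, a budget of at most $b_i$ is worth at most $g_{i+1}+6/N$. The retries of phase $i$ contribute at most $N^2hc_i/N\le3/N$. Any later assignment ends the machine's activity, whether it is accepted or rejected. Choosing one later large task yields at most $g_{i+1}$, because the recurrence for $g$ is the optimal stopping recurrence. Choosing any other task yields at most $3/N$.

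(ii) From phase $1$ onward, a budget of at most $\Delta-b_k$ is worth at most the total expected reward of the small tasks still to come. This follows by backward induction. That total equals $c_i$ until the retries of phase $i$ are over. A large task, or an accepted retry, earns $c_i$ in expectation and ends the machine's activity.

(iii) Let $W_i$ be the optimal value at the start of phase $i$ with full budget. We claim $W_i\le c_i+9/N$. After the last phase we have $W_{k+1}\le1$. Assume the claim for $i+1$, and write $g=g_{i+1}$. After the large slot of phase $i$, an accepted retry yields $c_i$. Assigning a small task of this phase yields at most $c_i+3/N$ in total, by (ii). Since $hg\le3/N$, the value after the large slot is at most
\[
\max\{c_i+3/N,\ W_{i+1}\}\le c_i+9/N-hg.
\]
By (i), assigning the large task yields at most $c_i+g+6/N$. If discarding it is optimal, the claim follows at once. Otherwise
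\[
W_i\le(1-h)(c_i+9/N-hg)+h(c_i+g+6/N)=c_i+9/N-h(3/N-hg)\le c_i+9/N.
\]

Opening task $i$ leads to a total of at most $c_1-c_i+W_i$. Hence every online algorithm earns at most $c_1+9/N$.

4) \emph{The limit.} As $N\to\infty$, the pair $(c_1,g_1)$ tends to the value at time $1$ of the solution of $c'=g$, $g'=c-g$, $c(0)=1$, $g(0)=0$. With $\phi=(1+\sqrt5)/2$, this value is
\[
c=\frac{\phi e^{1/\phi}+\phi^{-1}e^{-\phi}}{\sqrt5}=1.39729\ldots,\qquad
g=\frac{e^{1/\phi}-e^{-\phi}}{\sqrt5}=0.74102\ldots.
\]
Since $c/(3c+g-1)=0.35528\ldots$, a large enough $N$ proves the theorem.
\end{proof}

The next example explains why we do not use the program \texttt{Off} of~\cite{WBG}. With $\theta=\max_l\theta_l$, its budget constraint is
\[
\sum_{t,\,e\in E_u,\,l}x_{e,l,t}\big[\theta q_e\Pr\{d_l>T-t\}+(1-q_e)\theta_l\big]\le\Delta_u+\theta-1.
\]
A level with a large penalty loosens this constraint even if that level is never used.

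\begin{proposition}\label{prop:old}
If a penalty may exceed a budget, then OMLA with the program \texttt{Off} has no positive constant competitive ratio, even with two levels and $\Delta=1$.
\end{proposition}

\begin{proof}
Take $N\ge2$ machines with budget $1$, and let $T=N$. A task adjacent to all machines arrives at every time, and $q_e=q=1/N$. Let $(\theta_1,d_1)=(1,1)$ and $(\theta_2,d_2)=(N,2)$. Level $1$ pays $2$ on machine $1$ and pays $1$ on the others. Level $2$ pays $1/N$ more.

Sending every task to machine $1$ at level $1$ meets the displayed constraint with equality. It also meets the occupancy and arrival constraints of \texttt{Off}, and has value $2Nq$. A solution with total mass $y$ on the other machines has value at most $q(2N+1-y)$. So $y\le1$ in every optimal solution.

Machine $1$ leaves at its first rejection, so it receives at most $1/(1-q)\le2$ assignments in expectation. The other machines together receive at most $y\le1$. Thus OMLA earns at most $2\cdot2.5q+1.5q<7/N$. Assigning the task at time $t$ to machine $t$ earns at least $1$.
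\end{proof}

This example does not affect the unit-penalty result of~\cite{Sumita}.

\section{Proof of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:lp}}

Run an optimal offline algorithm on a random arrival sequence, and let $s$ and $x$ be the probabilities that they represent. Constraints~\eqref{eq:lp1} and~\eqref{eq:lp3} hold because only a free machine and an arriving task can be assigned. The response and the delay of an assignment are independent of the arrival sequence and of earlier events. So~\eqref{eq:lp2} is the balance equation for being free with budget $\delta$, and the objective equals $\E[\mathrm{OPT}(I)]$.\qed

\subsection{Proof of Lemma~\ref{lem:ref}}

If $K=1$, either condition implies that no mass moves. Let $K>1$, and suppose that $\sigma_\tau$ has positive mass in $[1,\infty)$ for some $\tau$.

(a) Let $L_t=\sum_{t'<t}\E X_{t'}=\int\xi\,d\mu_t$, and let $C_t$ be the mean of $\sigma_t$. Write $L=L_\tau\le f$ and $C=C_\tau$. The active part is the leftmost unit of mass, so $C_t\le L_t/K$. Also $C_t\le C$ for $t\le\tau$. Hence
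\[
\int\xi^2d\mu_\tau=\sum_{t<\tau}\big(2C_t\E X_t+\E X_t^2\big)
\le2\int_0^L\min\{y/K,C\}\,dy+S=2CL-KC^2+S.
\]
The inactive part of $\mu_\tau$ has mass $K-1$ and lies in $[1,\infty)$. Its first moment $M=L-C$ is therefore at least $K-1$. Applying Jensen's inequality to the two parts gives
\[
\int\xi^2d\mu_\tau>C^2+\frac{M^2}{K-1}.
\]
The inequality is strict because $C<1$, so $\sigma_\tau$ is not a point mass. Combining the two displays and substituting $L=M+C$ gives
\[
S>\frac{\big(M-(K-1)C\big)^2}{K-1}.
\]
Finally, $M-(K-1)C=KM-(K-1)L\ge(K-1)(K-f)$. This contradicts (a).

(b) This is the sand-barrier argument of~\cite{Alaei,AHL13}, which we include for completeness. Let $N_t(\xi)=\mu_t((-\infty,\xi])$. We claim that
\[
N_t(\xi)<1\quad\Longrightarrow\quad N_t(\xi)\le N_t(\xi+\kappa)/K.
\]
This holds at $t_0$. Assume it at $t$, and let $N_{t+1}(\xi)<1$. If $N_t(\xi)\ge1$, all active parts up to time $t$ lie in $[0,\xi]$. Then $N_{t+1}(\xi+\kappa)=K$, and the claim follows. If $N_t(\xi)<1$, all mass at or below $\xi$ is active, so
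\[
N_{t+1}(\xi)=\E N_t(\xi-X_t)\le\E N_t(\xi+\kappa-X_t)/K\le N_{t+1}(\xi+\kappa)/K.
\]
This proves the claim.

We may assume $\kappa>0$. At time $\tau$ we have $N_\tau(\xi)<1$ for all $\xi<1$. By the claim, $N_\tau\le K^{-i}$ on $[1-(i+1)\kappa,1-i\kappa)$ for every $i\ge0$. Therefore
\[
K-1<K-f\le\int(1-\xi)^+d\mu_\tau=\int_0^1N_\tau(\xi)\,d\xi\le\frac{\kappa K}{K-1}.
\]
This contradicts (b).\qed

\subsection{Proof of Lemma~\ref{lem:price}}

Identify position $\xi$ with the integer budget $\delta=B(1-\xi)$. Write $\langle\mu,Y^\delta\rangle$ for the integral against $\mu$ of a function $Y^\delta$ of the budget. Put
\[
P_{t_0}=R^B_{t_0},\qquad P_{t+1}=\langle\sigma_t,R^\delta_{t+1}\rangle\quad(t_0\le t\le T).
\]
By the monotonicity of $\sigma_t$ and $R$, this sequence is nonincreasing and satisfies $P_t\le R_t^B$. For the same reason, $P_{t+d}\le\langle\sigma_t,R^\delta_{t+d}\rangle$ for every $d\ge1$.

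Since $K$ is sufficient, $\sigma_t$ is supported on budgets $\delta\ge1$. Averaging~\eqref{eq:split} over $\sigma_t$, for an attempt at time $t$, gives
\[
w_a-\pi_a\le\langle\sigma_t,A_a^\delta\rangle
+\mathbf 1\{a\text{ is light}\}(1-q_a)\big\langle\sigma_t,R^\delta_{t+1}-R^{\delta-\theta_a}_{t+1}\big\rangle.
\]
The right side is nonnegative, so it also bounds $(w_a-\pi_a)^+$. Take the expectation over the attempt made at time $t$, if any. By~\eqref{eq:surplus} and $\sigma_t\le\mu_t$, the first term contributes at most $\langle\mu_t,R^\delta_t-R^\delta_{t+1}\rangle$. By the definition of $\mu_{t+1}$, the second contributes exactly $\langle\mu_t-\mu_{t+1},R^\delta_{t+1}\rangle$. These add up to
\[
\langle\mu_t,R^\delta_t\rangle-\langle\mu_{t+1},R^\delta_{t+1}\rangle,
\]
and summing over $t$ gives $KR^B_{t_0}$.

For the last statement, (T) gives $\E\sum_a\pi_a\le\beta P_{t_0}$.\qed

\subsection{Proof of Theorem~\ref{thm:small}}

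Use the LP plan with all non-final attempts light, $t_0=1$ and $B=\Delta_u$. Put $\ell=1-1/\Delta_u$ and $\kappa=\kappa_u$. Then $f\le\ell<1$, $X_t\le\kappa$ and $S\le\ell\kappa$.

For $K=1+\ell\kappa^{1/3}$, we have $K-f\ge1-\ell(1-\kappa^{1/3})\ge\kappa^{1/3}$. So $(K-1)(K-f)^2\ge\ell\kappa$, and Lemma~\ref{lem:ref}(a) applies. For $K=1+\sqrt\kappa+\kappa$, we have $(K-1)^2=\kappa(1+\sqrt\kappa)^2\ge\kappa K$, and Lemma~\ref{lem:ref}(b) applies. In both cases, Lemma~\ref{lem:price} with $\beta=1$ gives $\LP_u\le(K+1)R_1^{\Delta_u}$.\qed

\subsection{Proof of Lemma~\ref{lem:survivor}}

Let $y$ lie in the interval $(y^-,y^+]$ of class $(t,\theta)$, and put $B=\Delta_u-\theta\ge1$. We form a plan from time $t+1$ by keeping some attempts of the LP plan.
\begin{enumerate}
\item If no heavy rejection has occurred by the end of time $t$, keep the later heavy attempts and mark them final.
\item If a heavy rejection occurs at time $t$ with penalty at least $\theta$, keep all later attempts with their marks.
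\item Otherwise keep nothing. This case has probability $y^-$.
\end{enumerate}
Whether an attempt is kept is decided before its response is drawn, and no heavy attempt follows a heavy rejection. So the kept attempts form a plan, which has no heavy attempts. Let $Y$ be its value.

1) \emph{Upper bound on $Y$.} The new plan is nonempty with probability at most $\beta=1-y^-$. It has light rejections only in the second case. There the LP plan has budget at most $B$ at time $t+1$, so their penalties sum to at most $B-1$. Relative to the budget $B$, we thus have $S\le f\le\beta$ and $f<1$. By Lemma~\ref{lem:ref}(a), the mass $1+\beta$ is sufficient. Lemma~\ref{lem:price} gives
\[
Y\le(1+2\beta)R^B_{t+1}=(3-2y^-)G(y).
\]

2) \emph{Lower bound on $Y$.} Return to the original marks and prices, and consider the charges of the attempts that were not kept. In the first case these include no heavy rejection, so they total at most $1$ by (T). In the second case they total at most $(1-P_t)+P_{t+1}\le1$. In the third case they total at most $2$. The expected total price of these attempts is therefore at most $1+y^-$. By the definition of $\Gamma$,
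\[
Y\ge\E\sum_{a\text{ kept}}\min\{w_a,\pi_a\}\ge(1+m-\Gamma)-(1+y^-).
\]

Together these give $G(y)\ge(m-\Gamma-y^-)/(3-2y^-)$. Since $m-\Gamma\le1$, the right side is decreasing in $y^-$. We may therefore replace $y^-$ by $y$.\qed

\subsection{Proof of Lemma~\ref{lem:wait}}

Put $F_t=R_t^{\Delta_u}$ and $H_t=F_t-P_t\ge0$. Let $y$ lie in the interval $(y^-,y^+]$ of class $(\tau,\theta)$. Call a heavy attempt \emph{selected} if its class is at most $(\tau,\theta)$. For a selected attempt $a$ at time $t$, inequality~\eqref{eq:split} at $\delta=\Delta_u$ rearranges to
\begin{equation}\label{eq:fresh}
(1-q_a)R^{\Delta_u-\theta_a}_{t+1}\le(\pi_a-w_a)+A_a^{\Delta_u}
+\Big[q_a\big(H_{t+1}-\E H_{t+d_a}\big)+(1-q_a)H_{t+1}\Big].
\end{equation}
Sum over the selected attempts and take expectations. The left side becomes $\int_0^{y^+}G\ge\int_0^yG$. The first term on the right contributes at most $D$. By~\eqref{eq:surplus}, the second contributes at most $F_1-F_{\tau+1}\le1-P_{\tau+1}=\eta(y)$.

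The bracket is the conditional mean of a quantity that equals $H_{t+1}-H_{t+d}$ on acceptance with delay $d$, and $H_{t+1}$ on rejection. Consider a sample path with selected attempts, and let $t'\le\tau$ be the time of the last one. The earlier ones were all accepted. Each of them contributes at most $F_{t+1}-F_{t+d}$, because $P$ is nonincreasing. Their busy periods are disjoint and end by $t'$, so together they contribute at most $1-F_{t'}$. The last attempt contributes at most $H_{t'+1}\le F_{t'}-P_{t'+1}$. The total on the path is thus at most $1-P_{t'+1}$.

The paths with a selected rejection therefore contribute at most $\int_0^{y^+}\eta$ in expectation. The other paths contribute at most $(1-y^+)\eta(y)$. Since $\eta$ is constant on $(y^-,y^+]$, these two amounts sum to $\int_0^y\eta+(1-y)\eta(y)$. Adding the three contributions in~\eqref{eq:fresh} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:saving}}

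Let $\varphi(y)=(m-y)/(2-y)$ on $[0,m]$. Then
\[
\varphi(0)=m/2,\qquad\varphi(m)=0,\qquad-\varphi'\ge0,\qquad\varphi-(2-y)\varphi'=1.
\]
Multiply Lemma~\ref{lem:wait} by $-\varphi'(y)$, integrate over $(0,m]$, and exchange the order of integration. With~\eqref{eq:gamma}, this gives
\[
\int_0^m\varphi G\le\frac m2D+\int_0^m\eta\le\Gamma.
\]
Define
\[
\omega(y)=\frac1{(2-y)(3-2y)}=\frac1{3/2-y}-\frac1{2-y},\qquad I_j(m)=\int_0^m(m-y)^j\omega(y)\,dy.
\]
Lemma~\ref{lem:survivor} now yields $\Gamma\ge I_2-\Gamma I_1$, that is, $\Gamma\ge I_2/(1+I_1)$.

Let $\gamma(m)=0.071-0.23(1-m)$ and $\Psi=I_2-\gamma\,(1+I_1)$. It suffices to show that $\Psi\ge0$ on $[1/2,1]$. We have
\[
\Psi'=1.77I_1-0.23-\gamma I_0,\qquad\Psi''=1.54I_0-\gamma\omega.
\]
Since $1/6\le\omega\le1$ on $[0,1]$, we get $\Psi''\ge1.54/12-0.071>0$ on $[1/2,1]$. At $m=1$,
\[
I_0=\ln\tfrac32=0.40546\ldots,\quad
I_1=\ln2-\tfrac12\ln3=0.14384\ldots,\quad
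I_2=\tfrac12-\ln2+\tfrac14\ln3=0.08150\ldots.
\]
These values give $\Psi(1)>0.0002$ and $\Psi'(1)<-0.004$. By convexity, $\Psi(m)\ge\Psi(1)+(m-1)\Psi'(1)>0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Use the scaling and the marks of Section~\ref{sec:large}, and put $n=1-m$. On a path with a heavy rejection of penalty $\theta$, let $Z=1-\theta/\Delta_u<1/5$. On the other paths let $Z=0$. Put $\rho=\E Z$. We measure all penalties as fractions of $\Delta_u$.

1) \emph{Moments.} On a path with a heavy rejection, the light penalties sum to less than $Z$. Their squares therefore sum to at most $Z^2\le Z/5$.

On any other path, the light penalties sum to less than $1$, and the largest is some $\xi\le4/5$. Their squares sum to at most $\xi$ if $\xi\le1/2$, and to at most $\xi^2+(1-\xi)^2$ otherwise. Both bounds are at most $0.68$. Hence
\begin{equation}\label{eq:moments}
f\le n+\rho,\qquad S\le0.68n+0.2\rho.
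\end{equation}
Let $S^*$ be the expected sum of squares of all non-final penalties, light or heavy. Since $(1-Z)^2\le1-1.8Z$, we have
\[
S^*\le S+m-1.8\rho\le1-0.32n-1.6\rho.
\]

2) \emph{The case $S^*\le0.9498^3$.} Re-mark all heavy attempts as light. The first moment remains below $1$, so $K=1.9498$ is sufficient by Lemma~\ref{lem:ref}(a). Lemma~\ref{lem:price} gives $\LP_u\le2.9498$.

3) \emph{The case $S^*>0.9498^3$.} Since $0.9498^3>0.8568$, we have
\[
\rho<0.0895-0.2n.
\]
In particular $n<0.45$. Take $K=1.0208+0.77n$. By~\eqref{eq:moments},
\[
S\le0.0179+0.64n,\qquad K-f\ge0.9313-0.03n.
\]
It follows that
\begin{align*}
(K-1)(K-f)^2&\ge(0.0208+0.77n)(0.8673-0.056n)\\
&\ge0.018+0.666n-0.044n^2\ \ge\ 0.018+0.64n\ \ge\ S.
\end{align*}
Also $f<1$, so $K$ is sufficient by Lemma~\ref{lem:ref}(a). Since $m>1/2$, inequality~\eqref{eq:budget} and Lemma~\ref{lem:saving} give
\[
\LP_u\le(1.0208+0.77n)+(2-n)-(0.071-0.23n)=2.9498.
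\]

4) \emph{Conclusion.} Together with Theorem~\ref{thm:small}, this shows that $\LP_u\le(2+\lambda_u)R^{\Delta_u}_{u,1}$ for every $u$. Summing over $u$ and applying Lemma~\ref{lem:lp} gives the ratio~\eqref{eq:main}, which is at least $1/2.9498>0.339$. If $\Delta\ge2$, then $\lambda_u\le(1-1/\Delta)\kappa_u^{1/3}<1-1/\Delta$ for every $u$. The ratio therefore exceeds $1/(3-1/\Delta)=\Delta/(3\Delta-1)$.\qed

\end{document}
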